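# ONE AND TWO FACILITY NETWORK DESIGN: WHEN IS THE EXTENDED FORMULATION EXACT?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the one facility and two facility one commodity network design problems, $OFOC$ and $TFOC$, a demand of $kC+r$ units, $0<r<C$, is sent from a source to a sink, and capacity is sold in batches of $C$ units. A compact extended formulation of these NP-hard problems is known to have integer optimal solutions on graphs with at most five nodes, and to fail on a graph with six. We determine all undirected graphs, with a given source and sink, on which it has an integer optimal solution for every $k$ and all nonnegative costs on the two directions of the edges. They are the graphs that contain none of ten six node networks as a rooted minor. They are also exactly the graphs on which the optimal cost is always convex in $k$. If the source and sink are adjacent, the condition is that no source-sink path crosses a minimal source-sink cut more than three times. We also determine, for every graph, how many full batches may have to leave the shortest path.

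**Key words and phrases:** network design, extended formulation, integer solutions, excluded minors.

## 1 Introduction

In this paper we study two problems in which $kC+r$ units must be sent from a source $s$ to a sink $t$ at minimum cost. Here $k\ge0$ and $0<r<C$ are integers. In $OFOC$, each batch of $C$ units of capacity on arc $(i,j)$ costs $w_{ij}\ge0$ and each unit of flow costs $p_{ij}\ge0$. In $TFOC$ flow is free, a single unit of capacity costs $w^1_{ij}\ge0$, and a batch costs $w^2_{ij}\ge0$.

Magnanti and Mirchandani (1993) studied the polyhedral structure of the two facility problem. Chopra, Gilboa and Sastry (1998) proved both problems NP-hard and introduced extended formulations for them. We use the version $EF$ given by Sastry (1998). Its variables $h_{ij},e_{ij},g_{ij}$ count shipments of $C$, $r$ and $C-r$ units on arc $(i,j)$. A shipment of $q$ units costs $w_{ij}+qp_{ij}$ in $OFOC$ and $\min\{w^2_{ij},qw^1_{ij}\}$ in $TFOC$. Write $w_{ij}(h),w_{ij}(e),w_{ij}(g)$ for the three costs, and put $z=h+g$ and $\varphi=e-g$. Then $EF$ is

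$$\text{Min}\sum_{(i,j)}\big[w_{ij}(h)h_{ij}+w_{ij}(e)e_{ij}+w_{ij}(g)g_{ij}\big]$$

s.t.

$$\sum_j\big(z_{ij}-z_{ji},\ \varphi_{ij}-\varphi_{ji}\big)=\begin{cases}(k,1)&i=s\\-(k,1)&i=t\\(0,0)&\text{otherwise}\end{cases}\tag{1}$$

$$h,e,g\ge0,\ \text{integer}.$$

Let $OPT(k)$ be its optimal value, which is that of the design problem, and let $LP(k)$ be the value of its linear programming relaxation. With $\theta=r/C$, the costs of both problems satisfy

$$\theta w(h)\le w(e)\le w(h),\qquad(1-\theta)w(h)\le w(g)\le w(h)\tag{2}$$

on every arc. We call any costs satisfying (2) *admissible*.

Sastry proved that $LP(k)=OPT(k)$ on graphs with at most five nodes and gave a counterexample with six. We ask whether larger graphs can fail for new reasons, or whether every failure is already visible on six nodes.

A *network* is a connected undirected graph $G$ with distinct nodes $s,t$. The other nodes are *inner*. Each edge stands for two opposite arcs with their own costs, so a directed graph is obtained by making some arcs prohibitively expensive. Costs are *symmetric* if opposite arcs have equal costs. All minors are rooted: $s$ and $t$ are never deleted or identified.

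Our main result, Theorem 3, is that $LP(k)=OPT(k)$ for all costs and all $k$ if and only if $G$ has none of ten six node networks as a minor. Since $LP(k)$ is convex in $k$, convexity of $OPT(k)$ for all costs is an obvious necessary condition. We show that it is also sufficient.

Forbidden configurations are known for related properties of multicommodity flows. Truemper and Soun (1979) treat unimodularity, and Poremba and Shepherd (2025) and Debgupta, Skutella and Warode (2026) treat sufficiency of the cut condition. Unimodularity does not explain our result, because the relaxation of $EF$ has fractional extreme points even on four nodes. For $k=2$, one is $h_{s2}=h_{1t}=g_{21}=e_{s1}=e_{2t}=3/2$, $g_{st}=1/2$. The inequalities (2) are therefore essential.

In Section 2 we replace Sastry's bound $\lfloor(n-2)/2\rfloor$ on the number of full batches that leave the shortest path in an $n$ node network by the exact value for each network. Section 3 describes the ten networks. Section 4 proves that three families of networks have integer optimal solutions, and includes a short proof of the five node theorem. Section 5 shows that these families are the only building blocks, and Section 6 completes the characterization.

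## 2 Acyclic Solutions and Full Batches

A *solution of value* $(\kappa,\lambda)$ is a nonnegative vector $x=(h,e,g)$ satisfying (1) with $(\kappa,\lambda)\ge0$ in place of $(k,1)$. An *$h$-path* is a directed path on which $h>0$, and $e$-paths and $g$-paths are defined likewise. Let $\alpha$ and $\beta$ be the shortest $s$-$t$ distances under $w(h)$ and $w(e)$. Clearly $OPT(k+1)\le OPT(k)+\alpha$.

Let $D(z)$ consist of the arcs with $h+g>0$, and $D(z+\varphi)$ of those with $h+e>0$. Let $D(\varphi)$ consist of the arcs with $e>0$ and the reversals of those with $g>0$. A solution is *acyclic* if none of these three digraphs has a directed cycle. The next lemma adapts the free path theorem of Chopra, Gilboa and Sastry so that it also applies to fractional solutions.

**Lemma 1** *For admissible costs, both $EF$ and its relaxation have acyclic optimal solutions.*

**Proof**

Among optimal solutions, choose one that minimizes the auxiliary cost with coefficients $(1,(1+\theta)/2,(2-\theta)/2)$ on every arc. These satisfy (2) strictly. The changes below are made by a small amount in the relaxation and by one unit in $EF$.

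On a cycle of $D(z)$, on each arc either decrease $g$ or convert $h$ to $e$. On a cycle of $D(z+\varphi)$, either decrease $e$ or convert $h$ to $g$. These changes preserve (1), do not increase the cost, and decrease the auxiliary cost.

A cycle of $D(\varphi)$ has a set $F$ of forward arcs with $e>0$ and a set $B$ of backward arcs with $g>0$. We may decrease $e$ on $F$ and convert $g$ to $h$ on $B$. We may instead convert $e$ to $h$ on $F$ and decrease $g$ on $B$. Both changes preserve (1). With weights $1-\theta$ and $\theta$, their average cost per unit is

$$\sum_F[\theta w(h)-w(e)]+\sum_B[(1-\theta)w(h)-w(g)]\le0.$$

Hence both preserve optimality, and one of them decreases the auxiliary cost. So none of the three kinds of cycle exists. □

In an acyclic solution, $z$ and $\varphi$ decompose into simple $s$-$t$ paths of $D(z)$ and $D(\varphi)$. Thus nothing enters $s$ or leaves $t$, and $g=0$ on the arcs at $s$ and $t$. Also, $LP(0)=OPT(0)=\beta$.

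On an edge $ij$, the variables $h_{ij},e_{ij},g_{ji},h_{ji},e_{ji},g_{ij}$ contribute respectively

$$(1,0),\ (0,1),\ (-1,1),\ (-1,0),\ (0,-1),\ (1,-1)\tag{3}$$

per unit to the net flow $(z,\varphi)$ from $i$ to $j$. We call these six vectors *roots*. In an acyclic solution, two of these variables can both be positive only if they are cyclically consecutive in (3). The net flow on an edge therefore determines its variables.

A *minimal cut* is a partition $(S,T)$ of the nodes into connected sets with $s\in S$ and $t\in T$. Let $\rho(G)$ be the largest number of times that a simple $s$-$t$ path returns from $T$ to $S$, over all minimal cuts. Such a path crosses the cut $2\rho(G)+1$ times, so $\rho(G)\le\lfloor(n-2)/2\rfloor$.

**Lemma 2** *An acyclic solution of value $(\kappa,\lambda)$ has an $h$-path from $s$ to $t$ if $\kappa>\rho(G)\lambda$, and an $e$-path from $s$ to $t$ if $\lambda>\rho(G)\kappa$.*

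**Proof**

Suppose the set $S_0$ of nodes reached from $s$ by $h$-paths does not contain $t$. Let $T$ be the component of $G-S_0$ containing $t$, and let $S$ be its complement. Then $(S,T)$ is a minimal cut, and no $h$ flows from $S$ to $T$. So at least $\kappa$ units of $g$ do. Each is a return of $\varphi$ from $T$ to $S$, and hence $\kappa\le\rho(G)\lambda$.

If there is no $e$-path, we obtain in the same way a minimal cut with no $e$ flowing from $S$ to $T$. At least $\lambda$ units of $g$ then flow from $T$ to $S$. These are returns of $z$, and hence $\lambda\le\rho(G)\kappa$. □

A *zigzag of order $m$* consists of a path $s,1,2,\dots,2m,t$, a *first tree* spanning $\{s,2,4,\dots,2m\}$, and a *second tree* spanning $\{1,3,\dots,2m-1,t\}$. When the trees are stars at $s$ and $t$, this is the underlying graph of a Braess graph of Roughgarden (2006). Deligkas and Meir (2018) use a directed path with two trees to characterize a related width of acyclic digraphs. The next lemma is a rooted graph version of facts about circuit-cocircuit intersections due to Oxley (1984) and Kingan and Lemos (2006).

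**Lemma 3** *If $\rho(G)\ge m\ge1$, then $G$ has a zigzag of order $m$ as a minor.*

**Proof**

Take a path that returns $m'\ge m$ times across a minimal cut. Contract each maximal subpath lying on one side. Each side is connected, so it can be reduced to a tree on the resulting nodes. This gives a zigzag of order $m'$.

If $m'>m$, move a leaf of the second tree, other than $t$, to the first side. The new cut is minimal, and the path returns across it $m'-1$ times. Now repeat. □

An edge of length $\ell$ is *fixed* if $(w(h),w(e),w(g))=(\ell,\ell,\ell)$ in both directions. It is *linear* if these costs are $(\ell,\theta\ell,(1-\theta)\ell)$. The two kinds arise in $OFOC$ from $(w,p)=(\ell,0)$ and $(0,\ell/C)$, and in $TFOC$ from $(w^1,w^2)=(\ell,\ell)$ and $(\ell/C,\ell)$.

An instance on a minor of $G$ *lifts* to $G$: give contracted edges length zero, and make deleted edges fixed and very long. This preserves $\alpha$ and any prescribed finite set of values $OPT(k)$.

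Suppose the nodes have *levels* $\pi_i$, with $\pi_s=0$ and $\pi_t=L$. Define the *excess* of a unit of $h$, $e$ or $g$ on $(i,j)$ as its cost minus $1$, $\theta$ or $1-\theta$ times $\pi_j-\pi_i$, respectively. Since $h+\theta e+(1-\theta)g=z+\theta\varphi$, a solution of value $(k,1)$ has

$$\text{cost}=(k+\theta)L+\text{total excess}.\tag{4}$$

In a zigzag, orient the first tree away from $s$, the second tree towards $t$, and the path edges from the first tree to the second. Choose levels that increase strictly along this orientation. Make the path edges linear and the tree edges fixed, with lengths equal to the level differences. We call these *level costs*.

With level costs, $\alpha=L$ and all excesses are nonnegative. The excess is zero exactly for upward use of a path edge and for upward $h$ on a tree edge.

**Lemma 4** *A zigzag of order $m$ with level costs has an integer solution of zero excess for $k=m$, and none for $k<m$.*

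**Proof**

Send $\varphi$ along the path, using $g$ on the $m$ arcs $(2i,2i-1)$ and $e$ on its other edges. For each $i$, send one unit of $h$ from $s$ to $2i$ in the first tree, and one from $2i-1$ to $t$ in the second. This has $k=m$ and zero excess.

Conversely, zero excess forces $\varphi$ onto the path. So $g\ge1$ on $m$ arcs from the first tree to the second. No $z$ flows back, and hence $k\ge m$. □

**Theorem 1** *Let $j\ge0$. For either problem, $OPT(k)=OPT(j)+(k-j)\alpha$ holds for all $k\ge j$ and all costs on $G$ if and only if $\rho(G)\le j$.*

**Proof**

If $k>\rho(G)$, an acyclic optimal integer solution has an $h$-path from $s$ to $t$ by Lemma 2. Removing one unit along it shows that $OPT(k)=OPT(k-1)+\alpha$.

If $\rho(G)>j$, lift level costs from a zigzag of order $j+1$. Lemma 4 and (4) give $OPT(j+1)<OPT(j)+\alpha$. □

## 3 Ten Networks with Fractional Solutions

A zigzag of order two consists of the path $s,1,2,3,4,t$ and two trees with three nodes each. Denote it by $Z(i,j)$, where $i\in\{s,2,4\}$ and $j\in\{1,3,t\}$ are the middle nodes of the trees. Sastry's fractional solution uses the edges of $Z(s,t)$ and the edge $st$.

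**Definition 1** *The ten* obstructions *are the eight networks $Z(i,j)$ other than $Z(2,3)$, and the two networks obtained from $Z(2,3)$ by adding the edge $\{s,t\}$ or the edge $\{1,4\}$.*

**Theorem 2** *For either problem and any $0<r<C$, every obstruction has symmetric costs with $OPT(0)+OPT(2)<2\,OPT(1)$.*

**Proof**

Let $\mu=\min\{\theta,1-\theta\}$. We put level costs on the zigzag. On a zigzag edge of length at least one, a unit with positive excess has excess at least $\mu$.

For $k=2$ there is an integer solution of zero excess. By (4) and Lemma 1, it suffices to find an $e$-path from $s$ to $t$ of excess $\eta>0$ such that every acyclic integer solution with $k=1$ has excess at least $\eta$.

*Case 1. The obstruction is $Z(i,j)$ with $j\in\{1,t\}$.*

Give nodes $2$ and $4$ the levels $1$ and $2$, in an order consistent with the first tree. Give nodes $3,1,t$ the levels $3,4,4+\mu$. The $e$-path $s,1,t$ has excess $\eta=(1-\theta)\mu$.

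All edges except $\{1,t\}$ have length at least one. An acyclic solution uses that edge only for $h$ or $e$ towards $t$, with excess $0$ or $\eta$ per unit. So a positive total excess is at least $\eta$, and Lemma 4 rules out zero excess.

Reversing all arcs and exchanging $s,1,2$ with $t,4,3$ settles the case $i\in\{s,4\}$ as well.

*Case 2. The obstruction is $Z(2,3)$ with an added edge $f$.*

Give nodes $s,2,1,4,3,t$ the levels $0,1,2,3,4,5$. Make $f$ linear, with length $\mu$ more than its level difference. The $e$-path $s,t$ or $s,1,4,t$ has excess $\eta=\theta\mu$.

Suppose an acyclic integer solution with $k=1$ has smaller excess. Its only possible use of $f$ is upward $g$, which makes the simple path $\varphi$ traverse $f$ downwards. If $f=\{s,t\}$, this is impossible. If $f=\{1,4\}$, then $\varphi$ must begin with $(s,1)$, since $e$ on $(s,2)$ has excess at least $\mu$. So it cannot later enter node $1$. Thus $f$ is unused and the excess is zero, contradicting Lemma 4. □

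**Example 1.**

Take $C=2$, $r=1$ and $f=\{1,4\}$ in Case 2. The optimal costs for demands $1,3,5$ are $2.75$, $7.75$ and $12.5$. The average of the first and last solutions is a fractional solution for demand $3$ that costs $7.625$. □

## 4 Integer Optimal Solutions

A network has the *support property* if, for every $k\ge1$ and every acyclic solution $x$ of value $(k,1)$, some integer solution of that value uses only variables that are positive in $x$. By Lemma 1 and complementary slackness, this implies $LP(k)=OPT(k)$ for all admissible costs.

A *hub network* has an inner node $c$ such that $G-c$ is a union of internally disjoint $s$-$t$ paths.

**Lemma 5** *Networks with at most five nodes and hub networks have the support property.*

**Proof**

Extending Sastry's terms to fractional solutions, call an inner node an *in turn* node if its net outflow of $g$ is positive, and an *out turn* node if it is negative. By (1), this net outflow equals both the net outflow of $e$ and the net inflow of $h$. We can therefore decompose

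- $g$ into paths from in turn nodes to out turn nodes;
- $h$ into paths from $s$ and out turn nodes to $t$ and in turn nodes;
- $e$ into paths from $s$ and in turn nodes to $t$ and out turn nodes.

If there are no turn nodes, take $k$ units on an $h$-path and one unit on an $e$-path from $s$ to $t$.

Otherwise, we claim that every in turn node has a $g$-path to every out turn node. With at most three inner nodes, one of the two kinds occurs only once, and the claim follows. In a hub network, a simple $s$-$t$ path cannot traverse an edge of $G-c$ towards $s$, since it would visit $c$ twice. Thus $z$ and $\varphi$ never oppose each other on such an edge, and $g$ is confined to edges at $c$. The claim again follows.

Consequently, an $h$-path from an out turn node to an in turn node would give a cycle in $D(z)$. An $e$-path from an in turn node to an out turn node would give a cycle in $D(\varphi)$. So for any in turn node $i$ and out turn node $o$ there are $h$-paths from $s$ to $i$ and from $o$ to $t$, $e$-paths from $s$ to $o$ and from $i$ to $t$, and a $g$-path from $i$ to $o$. One unit on each is an integer solution of value $(1,1)$.

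The out turn nodes absorb at most one unit of $e$ in total, since it all comes from $s$. The in turn nodes absorb the same amount of $h$. If $k\ge2$, there is therefore an $h$-path from $s$ to $t$, and we add $k-1$ units on it. □

A *cap* with ends $a,b$ and terminal $t$ consists of some internally disjoint $a$-$b$ paths avoiding $t$, and some edges joining $t$ to $a$, to $b$, or to nodes of these paths. There may be no paths. If there are two or more, each must have exactly two edges.

A *half ladder* is obtained from a cap by any sequence of two operations. One adds an edge, a *rung*, between the current ends. The other attaches a new node to one end by an edge, and makes the new node that end. A *capped ladder* is the union of a half ladder with terminal $s$ and a half ladder with terminal $t$ that share only their two ends.

Call a set in the $(z,\varphi)$ plane a *hexagon* if it is defined by lower and upper bounds, integer or infinite, on $z$, $\varphi$ and $z+\varphi$. These are the two dimensional integral generalized polymatroids of Frank and Tardos (1988). We need the following elementary facts.

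- A nonempty hexagon contains an integer point, because its constraint matrix is totally unimodular.
- Intersections, negatives and integer translates of hexagons are hexagons. So are sums, because the edges of a sum of plane polyhedra are parallel to edges of the summands.
- An integer point $u$ of a sum $U_1+U_2$ of hexagons is a sum of integer points of $U_1$ and $U_2$, because $U_1\cap(u-U_2)$ is a nonempty hexagon.

In particular, a cone generated by roots is a hexagon, and its integer points are nonnegative integer combinations of its generators. Also, if some integer points differ pairwise by roots, their convex hull is a hexagon with no other integer points.

**Lemma 6** *Capped ladders have the support property.*

**Proof**

Let $x$ be acyclic of value $(k,1)$. A *partial solution* on a half ladder with terminal $t$ is a nonnegative vector that delivers $(k,1)$ to $t$ and conserves $(z,\varphi)$ at all nodes other than $t$ and the ends $a,b$. Its *input* is its net flow out of $a$. We prove the following for each stage in the construction of the half ladder.

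(∗) *There is a hexagon $U$ containing the input of $x$ such that every integer point of $U$ is the input of an integer partial solution within the support of $x$.*

Exchanging $a$ and $b$ replaces $U$ by $(k,1)-U$, so (∗) is symmetric in the ends.

*Step 1. Decomposition on the cap.* We claim that $x$ restricted to the cap is a nonnegative combination of the following unit flows and their mirror images, in which $a$ and $b$ are exchanged.

| Type | Unit flow | Delivered to $t$ | Input |
|---|---|---|---|
| 1 | $h$-, $e$- or $g$-path between $a$ and $b$ | $(0,0)$ | a root |
| 2 | $h$-path from $a$ or $b$ to $t$ | $(1,0)$ | $(1,0)$ or $(0,0)$ |
| 3 | $g$ from $a$ to $q$, $e$ from $b$ to $q$, $h$ on $(q,t)$ | $(1,0)$ | $(1,-1)$ |
| 4 | $e$-path from $a$ or $b$ to $t$ | $(0,1)$ | $(0,1)$ or $(0,0)$ |
| 5 | $h$ from $a$ to $p$, $g$ from $p$ to $b$, $e$ on $(p,t)$ | $(0,1)$ | $(1,0)$ |
| 6 | $h$ from $a$ to $p$, $g$ from $p$ to $q$, $e$ from $b$ to $q$, $e$ on $(p,t)$, $h$ on $(q,t)$ | $(1,1)$ | $(1,0)$ |

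It suffices to find one such flow in the support of any nonzero remainder, and to subtract it until a variable vanishes. If $g=0$, there is one of type 1, 2 or 4.

Otherwise consider an $a$-$b$ path of the cap that carries some $g$. The edges to $t$ carry only $h$ and $e$, towards $t$. So the net flows $z$ and $\varphi$ towards $b$ are nonincreasing along the path. By (3), an edge carries $g$ towards $b$ exactly when $z>0>\varphi$, and towards $a$ exactly when $z<0<\varphi$. Hence only one direction occurs, say towards $b$, and it occurs on a single subpath from a node $p$ to a node $q$.

If $p\ne a$, the earlier edges have $z>0$ and $\varphi\ge0$. They carry $h$ towards $p$, and $e_{pt}>0$. If $q\ne b$, the later edges have $z\le0$ and $\varphi<0$. They carry $e$ towards $q$, and $h_{qt}>0$. This gives a flow of type 1, 3, 5 or 6.

*Step 2. The cap satisfies* (∗). If the cap has one path, we may assume that no mirror image of type 3, 5 or 6 occurs. If it has several, type 6 and its mirror image are impossible. Moreover, type 3 cannot occur together with its mirror image, since they form a cycle in $D(\varphi)$. The same holds for type 5, with $D(z)$.

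Let $\Delta_1$ be the convex hull of the inputs of the flows in the decomposition that deliver $(1,0)$. Define $\Delta_2$ likewise for $(0,1)$. The mirror images of types 3 and 5 have inputs $(0,1)$ and $(-1,1)$. Thus the points defining each $\Delta_i$ differ pairwise by roots.

Let $\Gamma$ be the cone generated by the inputs of type 1, let $\tau$ be the total weight of type 6, and put $u_0=(1,0)$. The flows defining $\Delta_1$ and $\Delta_2$ have total weights $k-\tau$ and $1-\tau$. So, with $0\Delta_1=\{0\}$, the input of $x$ lies in

$$U=\Gamma+(k-1)\Delta_1+Q,\qquad Q=\begin{cases}\Delta_1+\Delta_2&\tau=0\\ \operatorname{conv}\big((\Delta_1+\Delta_2)\cup\{u_0\}\big)&0<\tau<1\\ \{u_0\}&\tau=1.\end{cases}$$

Suppose $0<\tau<1$. Then $u_0-\Delta_1$ and $\Delta_2$ both lie in the triangle with vertices $(0,0),(1,0),(0,1)$. So $\Delta_1+\Delta_2$ lies in the hexagon whose vertices are $u_0$ plus the roots. If $u_0\notin\Delta_1+\Delta_2$, then $u_0$ violates one of the integer bounds defining this sum. The sum is then a vertex or a side of that hexagon. In either case $Q$ is a hexagon, and its integer points are $u_0$ and those of $\Delta_1+\Delta_2$.

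Hence $U$ is always a hexagon. Each of its integer points is the input of a sum of tabulated flows from the support of $x$ that together deliver $(k,1)$.

*Step 3. The ladder.* When an edge is added, let $\Gamma'$ be the cone generated by the roots of the positive variables of $x$ on that edge. A rung, directed from $a$ to $b$, replaces $U$ by $U+\Gamma'$. An edge directed from a new node into $a$ replaces $U$ by $U\cap\Gamma'$. One directed into $b$ replaces $U$ by $U\cap((k,1)-\Gamma')$. Each operation preserves (∗).

By reversing all arcs, we obtain a similar hexagon $U'$ of amounts delivered to $a$ by the half ladder at $s$. The set $U\cap U'$ contains the input of $x$, and therefore an integer point. The two corresponding partial solutions form the required integer solution. □

## 5 Networks without Obstructions

A *diamond* is $K_4$ less one edge, and its two nonadjacent nodes are its *tips*. We recognize obstructions in the following five forms.

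- **O1.** A path on four inner nodes, whose ends are adjacent to both $s$ and $t$, with one middle node adjacent to $s$ and the other to $t$. This is $Z(s,t)$.
- **O2.** A diamond on inner nodes, with one of $s,t$ adjacent to both tips, and the other adjacent to a tip and to a second node of the diamond. This is $Z(4,1)$, $Z(4,3)$ or $Z(2,1)$.
- **O3.** A triangle $c,p,q$ of inner nodes and a fourth inner node adjacent to $c,s,t$, with one of $s,t$ adjacent to both $p,q$ and the other adjacent to one of them. This is $Z(4,t)$ or $Z(s,1)$.
- **O4.** A $K_4$ on inner nodes, two of them adjacent to $s$ and the other two to $t$. This is $Z(2,3)$ with the edge $\{1,4\}$.
- **O5.** A diamond with tips $s,t$, with one edge replaced by a diamond whose tips are the ends of that edge. This is $Z(2,t)$, $Z(s,3)$ or $Z(4,1)$.

Throughout this section $G$ is *prime*, meaning that it is simple, $s$ and $t$ are not adjacent, and $G+st$ is 3-connected. Put $H=G-\{s,t\}$. Then $G$ is 2-connected, $H$ is connected, and every nonempty proper subset of the nodes of $H$ has at least three neighbours in $G$.

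We often use the fact that disjoint connected subsets of a connected set can be enlarged to a partition into connected sets. "Has two neighbours" always means at least two.

A *pocket* is a connected proper subset $K$ of the nodes of $H$ with exactly three neighbours $u,v,w$, its *terminals*. It has a *$u$-split* if $K\cup\{u,v,w\}$ can be contracted, keeping the terminals distinct, so as to leave two further nodes that are adjacent to each other and to $u$, one adjacent to $v$ and the other to $w$.

The pocket is a *$u$-fan* if it induces a path whose first node is the only neighbour of $v$ in $K$, and whose last node is the only neighbour of $w$ in $K$. All nodes of a $u$-fan are adjacent to $u$. So a $u$-fan with at least two nodes has a $u$-split.

**Lemma 7** *Let $K$ be a pocket with terminals $u,v,w$.*

*(a) If $u$ has two neighbours in $K$, then $K$ can be partitioned into two connected sets, one adjacent to $u,v$ and the other to $u,w$. In particular, $K$ has a $u$-split.*

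*(b) If $K$ has neither a $v$-split nor a $w$-split, it is a $u$-fan.*

*(c) If $u$ and $v$ each have two neighbours in $K$, then $K$ has one of the following partitions into connected sets:*

- *(c1) two sets, both adjacent to $u$ and $v$;*
- *(c2) three sets $K_u,K_0,K_v$, where $K_0$ is adjacent to $u,v,K_u,K_v$, the set $K_u$ is adjacent to $u,w$, and $K_v$ is adjacent to $v,w$.*

**Proof**

(a) There are two disjoint paths in $K\cup\{v,w\}$ from the neighbours of $u$ in $K$ to $\{v,w\}$. Otherwise, by Menger's theorem, some nonempty subset of $K$ would have only $u$ and one other neighbour. Enlarge the parts of these paths in $K$ to a partition.

(b) We use induction on $|K|$, the case $|K|=1$ being clear. By (a), $v$ and $w$ have unique neighbours $v'$ and $w'$ in $K$. Each component of $K-v'$ is adjacent to $u,v',w$, and so contains $w'$. Thus $K-v'$ is a pocket. A $v'$-split or $w$-split of it would give a $v$-split or $w$-split of $K$. Hence it is a $u$-fan, and so is $K$.

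(c) Two disjoint paths in $K$ between the neighbours of $u$ and those of $v$ give (c1). Otherwise a node $m\in K$ meets all such paths. By (a), there is a connected set $K_u$ adjacent to $u,w$ such that $K-K_u$ is connected and adjacent to $u,v$. Choose $K_v$ similarly. Neither set contains $m$.

No component of $K-m$ is adjacent to both $u$ and $v$, so $K_u$ and $K_v$ lie in different components. Removing either set leaves the rest of its component connected to $m$. Hence $K_0=K-K_u-K_v$ is connected and adjacent to both sets. It is adjacent to $u$ because $K-K_u$ is and $K_v$ is not, and similarly it is adjacent to $v$. □

**Lemma 8** *If $G$ has no obstruction as a minor and $H$ has a cut node, then $G$ is a hub network or a capped ladder.*

**Proof**

Let $c$ be a cut node of $H$. The components of $H-c$ are pockets with terminals $c,s,t$. If all are $c$-fans, then $G$ is a hub network.

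A $t$-split of one component, together with an edge $cs$ and a further node adjacent to $c,s,t$, gives O1. So does an $s$-split, together with an edge $ct$ and such a node. The required edge and node can be obtained by contracting two other components, or one other component with a $c$-split. By Lemma 7(b), $G$ is therefore a hub network if $H-c$ has at least three components, or if one component is a $c$-fan with at least two nodes.

We claim that *a component $K$ in which $c$ has two neighbours is a $c$-fan.* Suppose not, and contract another component to a node $y$. Choose a smallest pocket $K'\subseteq K$, with terminals $c,\sigma,t$, such that

- $c$ has two neighbours in $K'$ and $K'$ is not a $c$-fan;
- $\sigma$ is joined to $s$ by a path, possibly trivial, in $(K-K')\cup\{s\}$.

When forming minors we contract this path into $s$.

Suppose $t$ has two neighbours in $K'$, and apply Lemma 7(c) to $c$ and $t$. Partition (c1), with $y$, gives O3. In (c2), the set $K_c$ provides an edge $cs$, while $K_0$ and $K_t$ form a $t$-split. This gives O1. So $t$ has only one neighbour in $K'$. Symmetrically, $\sigma$ has only one, say $\sigma'$.

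Now $K'-\sigma'$ is a pocket with terminals $c,\sigma',t$. It is not a $c$-fan, since $K'$ is not. By minimality $c$ has only one neighbour in it, so $c$ is adjacent to $\sigma'$. By Lemma 7(b), this pocket has a $t$-split or a $\sigma'$-split.

In the first case, contracting $\sigma'$ into $s$ gives O1. In the second case we have adjacent nodes $p,q$, with $p$ adjacent to $\sigma',c$ and $q$ adjacent to $\sigma',t$. Then $c,\sigma',p,q$ form a diamond with tips $c,q$, and contracting $y$ into $c$ gives O2. This proves the claim.

If $H$ has a block with at least three nodes, apply the claim to a cut node in that block. It follows that $G$ is a hub network. The same holds if $H$ is a tree with a node of degree at least three, or a path with three nodes.

It remains to consider a path $H$ with at least four nodes. Its ends are adjacent to both $s$ and $t$, and its other nodes to at least one of them. To avoid O1, those other nodes must all be adjacent only to $t$, or all only to $s$. Then $G$ is the union of two caps. □

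**Lemma 9** *If $H$ is 2-connected with at least four nodes, and $G$ has three internally disjoint $s$-$t$ paths, then $G$ has an obstruction as a minor.*

**Proof**

Suppose it has none, and let $P_1,P_2,P_3$ be the interiors of the three paths. Assume first that $P_1$ has at least two nodes. In $H$, contract $P_2$ and $P_3$ to single nodes. Two disjoint paths from $P_1$ to these nodes would give O1, on dividing $P_1$ between their starting points. So one node meets all such paths. As $H$ is 2-connected, this means that one of $P_2,P_3$, say $P_2$, has at least two nodes and separates $P_1$ from $P_3$ in $H$.

The same argument applied to $P_2$ shows that one of $P_1,P_3$ separates $P_2$ from the other. But a shortest path in $H$ from $P_1$ to $P_3$ meets $P_2$, and joins it to each of them while avoiding the other. This is a contradiction.

Thus each $P_i$ is a single node $v_i$. By O2, $H$ has no diamond minor whose tips are two of these nodes. Take a cycle of $H$ through $v_1,v_2$. If it misses $v_3$, take two paths from $v_3$ to the cycle that share only $v_3$. They end on a common $v_1$-$v_2$ side of the cycle, since otherwise there is such a diamond. So we can reroute the cycle through $v_3$.

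Choose a longest cycle of $H$ through $v_1,v_2,v_3$. It is not a triangle, since a fourth node would have two paths to it and give a longer one. So we may assume that its segment from $v_1$ to $v_2$ avoiding $v_3$ has an interior node. Let $K$ be the component of $H-\{v_1,v_2\}$ containing that node.

If $v_3\in K$, there is a diamond with tips $v_1,v_2$. Otherwise $K$ is adjacent to $s$ or $t$, and the sequence $v_1,K,v_2,v_3$ gives O1. □

**Lemma 10** *If $G$ has no obstruction as a minor, $H$ is 2-connected, and two nodes separate $s$ from $t$, then $G$ is a capped ladder.*

**Proof**

Let $\{a,b\}$ separate $s$ from $t$. Since $G+st$ is 3-connected, $G-\{a,b\}$ has just two components, the *sides* $S\ni s$ and $T\ni t$. The components of $T-t$ are pockets with terminals $a,b,t$, and similarly for $S-s$.

Call $S$ *linked* if $S\ne\{s\}$ or $a$ is adjacent to $b$, and likewise for $T$. A linked side $S$ can be contracted to give the triangle $s,a,b$. To do so, take the edge $ab$ or an $a$-$b$ path through $S-s$, and two paths from $s$ to it that share only $s$. An unlinked side gives just the path $a,s,b$.

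*Step 1. If $T-t$ has at least two components, each is a single node.*

Let $K$ and $K'$ be two of them. Suppose $K$ has an $a$-split, with $p$ adjacent to $b$ and $q$ adjacent to $t$. Contract $K'$ into $b$, creating edges $ab$ and $bt$. Then $a,b,p,q$ form a diamond with tips $b,q$, and we have O2. A $b$-split is excluded in the same way.

If $K$ has a $t$-split, contract $K'$ to a node and $a$ into $s$. That node, $b$, and the two nodes of the split give O1. By Lemma 7(b), $K$ is therefore a $t$-fan with one node.

*Step 2. Suppose $T-t$ is one pocket with a partition (c1) for $a,b$. Then $S$ is not linked, and some other separating pair has both sides linked.*

The partition gives a subdivided diamond with tips $a,b$ and all other nodes in $T-t$. Take two paths from $t$ to it that share only $t$. Contract the subdivision onto the diamond so that their ends go to different nodes. If either goes to a tip, we have O2. So they go to the other two nodes. If $S$ were linked we would have O4. Hence $S$ is not linked, and $S=\{s\}$.

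Enlarge the contracted sets to a partition of all nodes other than $s$ into connected sets $A\ni a$, $B\ni b$, $M$, $M'$ and $T^*\ni t$. Each of $M,M'$ is adjacent to the other four sets. By O2, neither $A$ nor $B$ is adjacent to $T^*$.

Suppose there are disjoint paths through $M$ from $A$ to $T^*$ and from $B$ to $M'$. Partition $M$ into two connected sets containing their interiors, and merge the first into $A$. This gives O2. The same holds with $A$ and $B$ exchanged. By Menger's theorem, some node $m\in M$ therefore meets all paths through $M$ from $A\cup B$ to $M'\cup T^*$. Choose $m'\in M'$ symmetrically.

The pair $\{m,m'\}$ separates $s$ from $t$, and its source side contains $a$. It also separates $s$ from every end, other than $m,m'$, of an edge between $M$ and $M'$. So either $m$ is adjacent to $m'$, or the sink side contains a node other than $t$. Both sides are linked.

*Step 3. If $S$ is linked, the edges with an end in $T$ form a half ladder.*

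We use induction on $|T|$. If $T=\{t\}$, or Step 1 applies, these edges form a cap. So let $K=T-t$ be one pocket.

Suppose $a$ is not adjacent to $t$ and has only one neighbour $a'$ in $K$. Apply induction to $\{a',b\}$, then add the rung $a'b$ if it is present, and the edge $aa'$. We may thus assume that each of $a,b$ is adjacent to $t$ or has two neighbours in $K$.

Since $S$ is linked, an $a$-split together with an edge $bt$ gives O2, as in Step 1. So if $b$ is adjacent to $t$, there is no $a$-split. By Lemma 7(a) and our assumption, $a$ is then adjacent to $t$, so there is no $b$-split either. Hence $K$ is a $t$-fan and we have a cap. The same argument applies if $a$ is adjacent to $t$.

Otherwise both $a$ and $b$ have two neighbours in $K$. Step 2 excludes partition (c1). In (c2), the sets $K_0,K_a$ form an $a$-split, while $K_b$ provides an edge $bt$. This gives O2, and completes Step 3.

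If some separating pair has both sides linked, apply Step 3 to each side. Otherwise we may assume that $S=\{s\}$ and that $a,b$ are not adjacent. Then $T-t=H-\{a,b\}$. If this were one pocket, the 2-connectivity of $H$ would give a partition (c1), and Step 2 would give a pair with both sides linked. So Step 1 applies, and $G$ is the union of two caps. □

## 6 The Characterization

We use the following theorem of Duffin (1965). Suppose every edge of a two terminal network lies on a simple path between the terminals. Then either the network reduces to one edge by series and parallel reductions, or it has a diamond minor whose tips are the terminals.

**Theorem 3** *Fix $0<r<C$ and one of the problems $OFOC$ and $TFOC$. The following are equivalent for a network $G$.*

1. *$LP(k)=OPT(k)$ for all costs and all $k\ge0$.*
2. *$OPT(k)$ is convex in $k$ for all costs.*
3. *$2\,OPT(1)\le OPT(0)+OPT(2)$ for all symmetric costs.*
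4. *None of the ten obstructions is a minor of $G$.*

**Proof**

The value of a minimization linear program is convex in its right hand side, so statement 1 implies 2. Statement 2 implies 3, and lifting the costs of Theorem 2 shows that 3 implies 4.

We assume 4 and prove 1 for all admissible costs, by induction on the number of edges. We may take $k\ge1$. By Lemma 5, we may assume that $G$ has at least six nodes.

*Reductions.* Nodes on no simple $s$-$t$ path are unused by acyclic solutions and can be deleted. Parallel edges can be merged, taking the minimum of each cost. At an inner node of degree two, an acyclic solution uses both edges identically, so they can be replaced by one edge whose costs are the sums. These operations produce minors and preserve (2), $LP(k)$ and $OPT(k)$. If one node separates $s$ from $t$, both values are sums over two smaller minors. We may therefore assume that $G$ is simple and 2-connected, and that its inner nodes have degree at least three.

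*Case 1. Nodes $s$ and $t$ are adjacent, or $G-\{s,t\}$ is disconnected.*

Then $G$ is the union of smaller networks $G_1,G_2$ that share only $s,t$. Each $G_i+st$ is a minor of $G$. So $G_i$ has no zigzag of order two as a minor, and $\rho(G_i)\le1$ by Lemma 3.

An acyclic optimal solution of the relaxation restricts to a solution of some value $(\kappa_i,\lambda_i)$ on $G_i$. Put $\tau_i=\min\{\kappa_i,\lambda_i\}$. By Lemma 2 we can remove flow along $h$-paths or $e$-paths from $s$ to $t$ until the value is $(\tau_i,\tau_i)$. By scaling, and by induction applied to $G_i$ with $k=1$, what remains costs at least $\tau_i\,OPT(1)$.

With $\tau=\tau_1+\tau_2\le1$, and since $OPT(1)\le\alpha+\beta$, we obtain

$$LP(k)\ge\tau\,OPT(1)+(k-\tau)\alpha+(1-\tau)\beta\ge OPT(1)+(k-1)\alpha\ge OPT(k).$$

*Case 2. Nodes $s$ and $t$ are not adjacent, and $G-\{s,t\}$ is connected.*

We show that $G$ is prime. Otherwise there is a pair $\{u,v\}\ne\{s,t\}$ such that some component $N$ of $G-\{u,v\}$ contains neither $s$ nor $t$. The edges meeting $N$ form a network with terminals $u,v$ that admits no series or parallel reduction. By Duffin's theorem it has a diamond minor with tips $u,v$.

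Replace $N$ by an edge $f=uv$. The new network is still 2-connected, and its inner nodes still form a connected set. Take a cycle through $s$ and $t$ in it. If $f$ is not on the cycle, it lies on a path that meets the cycle only in its two distinct ends. If this path joins the interiors of the two $s$-$t$ sides, we have a subdivided diamond with tips $s,t$ containing $f$. If not, we can reroute one side through $f$.

Once $f$ is on the cycle, a shortest path through inner nodes between the interiors of the two sides again gives such a diamond. Restoring $N$ now gives O5, a contradiction.

So $G$ is prime. If $H$ has a cut node, Lemma 8 applies. Otherwise Lemma 9 and Menger's theorem show that two nodes separate $s$ from $t$, and Lemma 10 applies. Thus $G$ is a hub network or a capped ladder, and Lemmas 5 and 6 complete the proof. □

**Corollary 1** *If $\rho(G)\le1$, then $LP(k)=OPT(k)$ for all costs and all $k$. If $s$ and $t$ are adjacent, the converse also holds.*

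**Proof**

If $\rho(G)\le1$, Theorem 1 shows that every increment of $OPT(k)$ after the first equals $\alpha$. The first is at most $\alpha$, so $OPT(k)$ is convex.

If $\rho(G)\ge2$, Lemma 3 gives a zigzag of order two. Together with the edge $st$, it contains an obstruction. □

**Corollary 2** *On a graph with no $K_4$ minor, $LP(k)=OPT(k)$ for every choice of source, sink, costs and $k$.*

**Proof**

Each of the ten obstructions has a $K_4$ minor. □

## 7 Conclusions and Further Research

Whenever the relaxation of $EF$ has a gap on a network, it has one on a six node minor, with $k=1$ and symmetric costs. On all other networks, a single linear program with six variables per edge gives the optimal cost of $OFOC$ and $TFOC$. Since the list of obstructions is finite, these networks can be recognized in polynomial time by the rooted minor algorithm of Robertson and Seymour (1995).

Our theorem allows arbitrary costs in both directions of every edge. A particular directed graph may have integer optimal solutions for all costs even though its underlying network contains an obstruction, and we have not classified such directed graphs. We have also not determined the networks that are exact for one prescribed $k\ge2$, or for all sufficiently large $k$.
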